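# A Sharp Iterated-Logarithm Correction to the Freedman-Type Oracle Interval for Regression Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song (2026) proposed a finite-sample oracle confidence interval for the average treatment effect under complete randomization. Its radius is $\sqrt{2V^\star L}+R^\star L/3+B^\star$ with $L=\log(2/\delta)$. Here $V^\star,R^\star$ are the realized variance and range of the martingale that exposes treated units one at a time, and $B^\star$ is a Stein bias bound. We determine how large $L$ must be in the worst case. At a fixed confidence level, over all designs whose smaller arm has $k$ units, the answer is $\log\log k+O(\log\log\log k)$. The upper bound holds for every estimator, with no boundedness or scale assumption, whereas general martingales require $L$ logarithmic in the horizon. The lower bound is attained by minimum-norm least squares adjustment with $n-1$ centered, ill-conditioned covariates in very unbalanced designs. There the coverage of the original interval tends to zero at every fixed nominal level. If the exact bias replaces $B^\star$, the same threshold holds already in balanced designs.

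## 1 INTRODUCTION

Regression adjustment (RA) uses covariates to estimate the average treatment effect (ATE) of a randomized experiment more precisely. Its design-based theory, in which only the assignment is random, is mostly asymptotic (Lin, 2013; Lei and Ding, 2021).

Song (2026) developed a non-asymptotic analysis that also covers interpolating least squares. It reveals the treated units in random order and applies Freedman's inequality to the resulting Doob martingale. The interval adapts to the instance because it uses the variance and range accumulated along the realized path.

Freedman's inequality, however, needs a variance budget fixed in advance, and substituting the realized variance has a cost for general martingales. The assignment-exposure martingale is special: its terminal value does not depend on the order of exposure. One might therefore hope that substitution is free here. We show that the symmetry makes the cost exponentially smaller but does not remove it.

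**Contributions.**

1. *A scale-free concentration inequality* (Section 3.1). For every function of the treatment set, substitution is valid at a fixed confidence level once $L$ slightly exceeds $\log\log\min(n_0,n_1)$, where $n_0,n_1$ are the arm sizes.
2. *Matching examples* (Sections 3.2 and 3.3). A function of a single count attains this threshold, including its leading constant. When the treated arm is much larger than the control arm, the example can be modified so that $B^\star=0$.
3. *Realization by least squares* (Section 4.2). With $n-1$ suitably chosen centered covariates, the error of the adjusted estimator approximates these examples uniformly. Hence inequality (21) and Theorem 5 of Song (2026) are false as stated, even for that estimator.

**Related Work.** Peeling and mixture methods replace a fixed variance budget by the realized variance, at a cost that depends on an externally chosen scale (Darling and Robbins, 1967; de la Peña et al., 2004; Howard et al., 2021). The closest scale-free result is due to Chen et al. (2026). They show that, for dyadic martingales with $T$ steps, the worst-case expected squared self-normalized sum has order $\log T$. We obtain an iterated logarithm for assignment-exposure martingales. Vovk and Wang (2026) prove an iterated-logarithm lower bound for adaptive treatment assignment, while our design is not adaptive. Sandoval et al. (2026) and Freidling (2026) give finite-sample intervals for linear estimators with bounded outcomes.

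Several ingredients are known. The first bound in Lemma A.1 is entropic independence of a uniform random subset (Anari et al., 2022). Our example combines stopping when ahead (Robbins, 1952) with lacunary sums (Salem and Zygmund, 1950). Products of differences are standard eigenfunctions of the Johnson graph (Filmus, 2016). Our covariates borrow the idea of flat limits in interpolation (Driscoll and Fornberg, 2002). In a related spirit, Chen et al. (2021) prescribe the shape of the least squares risk as a function of dimension.

**Organization.** Section 2 gives the setup. Section 3 treats general set functions, Section 4 applies the results to ATE estimation, and Section 5 concludes. Appendices A and B contain the deferred proofs.

## 2 SETUP AND BACKGROUND

### 2.1 Regression Adjustment

A population consists of fixed potential outcomes $y^{(1)},y^{(0)}\in\mathbb R^n$ and covariates $X\in\mathbb R^{n\times p}$. The ATE is $\tau=\bar y^{(1)}-\bar y^{(0)}$. Let $\Pi$ be a uniform permutation of $[n]$. Its first $n_1\ge1$ entries form the treatment set $\mathcal S_1$, and its last $n_0=n-n_1\ge1$ entries form the control set $\mathcal S_0$. Write $n_*=\min(n_0,n_1)$.

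For $y\in\mathbb R^n$ and nonempty $\mathcal O\subseteq[n]$, minimize $\sum_{i\in\mathcal O}(y_i-\mu-x_i^\top\beta)^2$ and take the minimizer with the smallest $\|\beta\|_2$. Call its intercept $\hat\mu(\mathcal O;y)$. The ordinary least squares adjusted estimator (OLS–RA) is
$$\hat\tau_{\rm OLS}=\hat\mu(\mathcal S_1;y^{(1)})-\hat\mu(\mathcal S_0;y^{(0)}).$$
We call $X$ *centered* if its columns sum to zero.

### 2.2 The Oracle Interval

Let $f$ be a real function of $\mathcal S_1$, or equivalently of $\mathcal S_0$. Put
$$\mathcal F_t=\sigma(\Pi(1),\dots,\Pi(t)),\qquad M_t=\mathbb E[f\mid\mathcal F_t],\qquad D_t=M_t-M_{t-1}.$$
The *pool* is the set of units not yet revealed. Let $v_t=\operatorname{Var}(D_t\mid\mathcal F_{t-1})$, and let $r_t$ be the largest possible value of $|D_t|$ given $\mathcal F_{t-1}$. Define
$$V^\star=\sum_{t\le n_1}v_t,\qquad R^\star=\max_{t\le n_1}r_t,\qquad \rho_L(f)=\sqrt{2V^\star L}+\frac{R^\star L}{3}.$$

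Let $P$ be the kernel that swaps a uniform treated unit with a uniform control. For nonconstant $f$, set
$$\lambda^\star=\frac{\mathbb E[f\,(f-Pf)]}{\operatorname{Var}f},\qquad B^\star(f)=\frac{\sqrt{\mathbb E(Pf-f+\lambda^\star f)^2}}{\lambda^\star}.$$
For constant $f$, set $B^\star=|\mathbb Ef|$. Since $\mathbb E[Pf-f]=0$, we always have $|\mathbb Ef|\le B^\star$.

**Gaps and Motivation.** Theorem 5 of Song (2026) asserts that $f=\hat\tau-\tau$ satisfies
$$\Pr\bigl(|f|\le\rho_L(f)+B^\star(f)\bigr)\ge1-\delta \tag{1}$$
with $L=\log(2/\delta)$, for all arm sizes and covariates. The argument in Appendix B.3 of that paper treats $(V^\star,R^\star)$ as fixed. Conditioning on these quantities, however, does not preserve the martingale property. We ask for which $L$ the guarantee (1) holds.

## 3 CONCENTRATION AND BIAS FOR GENERAL SET FUNCTIONS

### 3.1 Concentration via Entropy

**Proposition 1.** *For all $n_0,n_1\ge1$, every $f$, and every $L\ge3$,*
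$$\Pr\bigl(|f-\mathbb Ef|>\rho_L(f)\bigr)\le 73\sqrt{L^3\,(L+\log n_*)\,e^{-L}}.$$

Freedman's argument handles each dyadic scale of $|f-\mathbb Ef|$, but there are too many scales for a union bound. The proof in Appendix A.1 uses the fact that the final scale is a function of the unordered set $\mathcal S_1$. With $\ell$ treated units left, the next one carries at most a $1/\ell$ share of the remaining information about any such event. The factor $\log n_*$ comes from summing these shares.

*Remark 3.1.* The symmetry is essential. Split $T$ fair signs into blocks of length $I=\lfloor\frac12\log_2T\rfloor$. Multiply the stake by $I^2$ after each block, and stop after the first block consisting of $+1$'s. This happens with probability tending to one. In units of the last stake, the martingale and its variance are then both $(1+o(1))I$, and the range is $1$. Thus $L=I/4\asymp\log T$ is too small for general martingales.

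### 3.2 A Lower Bound from a Single Count

For large $k$, put
$$L_k=\log\log k-7\log\log\log k.$$

**Proposition 2.** *There are $\varepsilon_k\to0$ and integers $Q=k^{o(1)}$ such that the following holds for all large $k$ and all $n\ge2k$. Let $n_0=k$. Color $\lfloor n/2\rfloor$ units red and the rest blue, and let $a$ count the red controls. There is a $Q$-periodic function $\varphi:\mathbb Z\to[-Q,Q]$, summing to zero over a period, with this property: if*
$$|\tilde\varphi|\le2Q\ \text{ on }\{0,\dots,k\},\qquad|\tilde\varphi-\varphi|\le k^{-3}\ \text{ on }\{2,\dots,k\}, \tag{2}$$
*then $f=\tilde\varphi(a)$ satisfies $|\mathbb Ef|\le1$ and*
$$\Pr\bigl(f\ge\rho_{L_k}(f)+2\bigr)\ge1-\varepsilon_k.$$

With $\ell\ll k$ steps left, the count is known to within about $\sqrt\ell$. Oscillations of $\varphi$ with shorter wavelengths are therefore revealed later. This orders nearly $\log k$ trials in time, although $f$ depends on an unordered set. We raise the stake from trial to trial and stop at the first large deviation. See Appendix A.2.

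### 3.3 Removing the Stein Term

The term $B^\star$ can greatly exceed the bias, so it might make up for an insufficient $\rho_L$. The next result shows that it need not.

**Proposition 3.** *Let $k$ be large, and let $N$ be sufficiently large in terms of $k$. Take $N$ red, $N$ blue and $k$ white units, with $n_0=k$. There is a nonconstant $f$ such that:*

1. *$f$ depends only on the numbers of red and white controls, and vanishes if at least $k-1$ controls are white;*
2. *$\mathbb Ef=0$ and $B^\star(f)=0$;*
3. *$\Pr(f\ge\rho_{L_k}(f)+1)\ge1-\varepsilon_k-2/k$.*

The white units serve to extend the previous example to an eigenfunction of $P$. They usually leave the pool before the martingale has moved appreciably. See Appendix A.3.

## 4 MAIN RESULTS

### 4.1 A Valid Oracle Interval

**Theorem 4 (Corrected oracle interval).** *Let $\hat\tau$ be any function of the assignment, $f=\hat\tau-\tau$, and $\delta\in(0,1)$. If $L\ge3$ and*
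$$L\ge\log(L+\log n_*)+3\log L+2\log(73/\delta),$$
*then $\Pr(|f|\le\rho_L(f)+|\mathbb Ef|)\ge1-\delta$. In particular, (1) holds.*

*Proof.* The bound in Proposition 1 is at most $\delta$. Apply the triangle inequality and $|\mathbb Ef|\le B^\star$. ∎

### 4.2 Sharpness for OLS–RA

We first show that the error of an interpolating fit can be prescribed almost freely as a function of two counts.

**Proposition 5.** *Color $[n]$ red, white and blue, with at least one red unit. For $\mathcal O\subseteq[n]$, let $a(\mathcal O)$ and $c(\mathcal O)$ count its red and white units, and let $\bar d(\mathcal O)$ count the blue units outside it. Let $F$ be any real function with $F(0,\cdot)=F(1,\cdot)=0$, and let $\eta>0$. There are a centered $X\in\mathbb R^{n\times(n-1)}$ and $y\in\mathbb R^n$ such that, for every nonempty $\mathcal O$,*
$$\Bigl|\hat\mu(\mathcal O;y)-\bar y-\frac{\bar d(\mathcal O)}{n}F\bigl(a(\mathcal O),c(\mathcal O)\bigr)\Bigr|\le\eta.$$

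**Theorem 6 (Lower bound for OLS–RA).** *Let $k$ be large, $n_0=k$, and $f=\hat\tau_{\rm OLS}-\tau$. In both parts below, the population has centered $X\in\mathbb R^{n\times(n-1)}$ and outcomes in $[-1,1]$.*

*(a) For every $n\ge2k$, there is a population with*
$$\Pr\bigl(|f|\le\rho_{L_k}(f)+|\mathbb Ef|\bigr)\le\varepsilon_k.$$

*(b) For $n=2N+k$ with $N$ sufficiently large in terms of $k$, there is a population with $y^{(1)}=y^{(0)}$ and*
$$\Pr\bigl(|f|\le\rho_{L_k}(f)+B^\star(f)\bigr)\le\varepsilon_k+2/k.$$

Appendix B proves both results. Since $\rho_L$ is nondecreasing in $L$, Theorems 4 and 6 give the threshold.

**Corollary 7.** *Fix $\delta\in(0,1)$. Let $L^\star(k,\delta)$ be the infimum of those $L$ for which (1) holds for OLS–RA in every population and design with $n_*=k$. For large $k$,*
$$\log\log k-7\log\log\log k\le L^\star(k,\delta)\le\log\log k+3\log\log\log k+O_\delta(1).$$
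*If $|\mathbb Ef|$ replaces $B^\star$ in (1), the same bounds hold over balanced designs $n_0=n_1=k$ alone.*

**Discussion.** For $C\ge1$ we have $C\rho_L\le\rho_{C^2L}$. Hence multiplying $\rho_{\log(2/\delta)}$ by a constant cannot restore (1). Our examples are worst cases, so they are consistent with the conservative coverage that Song (2026) observes on Gaussian populations. That paper's swap identities and Stein bias bound are unaffected.

## 5 CONCLUSION

At a fixed confidence level, the realized-variance interval is valid for all populations only if $L\ge(1-o(1))\log\log n_*$, and this order and constant suffice. Among all estimators, minimum-norm OLS–RA is a worst case to first order.

Three questions remain. We do not know whether the factor $2$ in front of $\log(1/\delta)$ in Theorem 4 is needed. With $B^\star$ retained, our lower bound requires very unbalanced arms, so the balanced threshold for that version is not determined. Finally, our covariates are severely ill-conditioned, and conditions on $X$ might remove the correction.

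## A DEFERRED PROOFS FROM SECTION 3

### A.1 Proof of Proposition 1

Write $\ell_t=n_1-t+1$, $\Lambda=L+\log n_*$ and $h(z)=z\log z$, with $h(0)=0$.

**Lemma A.1.** *Let $E$ be an event determined by $\mathcal S_1$, and let $Z_t=\Pr(E\mid\mathcal F_t)$. Then*
$$\mathbb E[h(Z_t)\mid\mathcal F_{t-1}]-h(Z_{t-1})\le\min\Bigl\{\frac{-h(Z_{t-1})}{\ell_t},\ \frac{n_0^2}{\ell_t^2}\Bigr\}.$$

*Proof.* Condition on $\mathcal F_{t-1}$. Put $z=Z_{t-1}$, $\ell=\ell_t$ and $m=n_0+\ell$. We may assume $z>0$. The unrevealed treated units form a uniform $\ell$-subset $\mathcal K$ of the $m$ pool units.

Let $q_i=\Pr(i\in\mathcal K\mid E)$ and $a_i=mq_i/\ell$. The $a_i$ have average one, and Bayes' rule gives $Z_t=za_{\Pi(t)}$. The left side therefore equals
$$\frac zm\sum_ia_i\log a_i=\frac z\ell\,\mathbb E\Bigl[\log\prod_{i\in\mathcal K}a_i\Bigm|E\Bigr].$$
Maclaurin's inequality gives $\mathbb E\prod_{i\in\mathcal K}a_i\le1$, so this product has mean at most $1/z$ given $E$. Jensen's inequality yields the first bound.

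For the second, use $a\log a\le a(a-1)$ to bound the left side by
$$\frac zm\sum_i(a_i-1)^2\le\frac{zm}{\ell^2}\sum_i(1-q_i)^2.$$
Now $\sum_i(1-q_i)=n_0$ and $1-q_i\le n_0/(mz)$. ∎

**Lemma A.2.** *Let $K$ be a function of $\mathcal S_1$. For each value $j$ of $K$, let $\sigma_j\le\nu_j\le n_1$ be stopping times, and let $G_j\in\mathcal F_{\nu_j}$ satisfy $\Pr(G_j\mid\mathcal F_{\sigma_j})\le q$. Suppose that each $t$ lies in at most $A$ of the windows $(\sigma_j,\nu_j]$. Then, for $L\ge3$ and $e^{-L}\le u\le1/e$,*
$$\Pr(G_K)\le e^2q/u+2AL\Lambda u.$$

*Proof.* Put $c_t=\min\{u\log(1/u)/\ell_t,\ n_0^2/\ell_t^2\}$. Terms with $\ell_t>\lceil n_*^2/u\rceil$ occur only if $n_*=n_0$, and they total at most $u$. Summing the harmonic series for the others gives
$$\sum_tc_t\le uL(2+2\log n_*+L)+u\le2L\Lambda u.$$

Fix $j$ and drop it from the notation. Let $Z_t=\Pr(K=j\mid\mathcal F_t)$ and $z=Z_\sigma$. We claim that
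$$\Pr(G,\,K=j\mid\mathcal F_\sigma)\le\frac{e^2qz}{u}+\mathbb E\Bigl[\sum_{\sigma<t\le\nu}c_t\Bigm|\mathcal F_\sigma\Bigr].\tag{3}$$
This is immediate if $z=0$ or $z>u/e^2$.

Otherwise, let $\nu'$ be the earlier of $\nu$ and the first time after $\sigma$ at which $Z_t\ge e^2z$. Let $J=\{Z_{\nu'}\ge e^2z\}$. Outside $J$ we have $Z_\nu<e^2z$, so $G\setminus J$ contributes at most $e^2zq$ to the left side of (3).

The function $x\log(x/z)-x+z$ is nonnegative, and it is at least $x$ when $x\ge e^2z$. By optional stopping,
$$\Pr(J,\,K=j\mid\mathcal F_\sigma)=\mathbb E[Z_{\nu'}\mathbb I_J\mid\mathcal F_\sigma]\le\mathbb E[h(Z_{\nu'})-h(z)\mid\mathcal F_\sigma].$$
For $\sigma<t\le\nu'$ we have $Z_{t-1}\le u\le1/e$. Summing Lemma A.1 over these steps proves (3).

Finally, take expectations and sum (3) over $j$. Optional stopping gives $\sum_j\mathbb E\Pr(K=j\mid\mathcal F_{\sigma_j})=1$, and each $c_t$ is counted at most $A$ times. ∎

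**Completing the Proof.** Assume $\mathbb Ef=0$. For $f\ne0$, define $K$ by $2^K<|f|\le2^{K+1}$. Give $\{f=0\}$ a separate label, with an empty window and an empty event.

*Step 1: Windows.* Let $U_0=0$ and $U_t=\max_{s\le t}(|M_{s-1}|+r_s)$. This process is predictable and nondecreasing, and $|M_t|\le U_t$. Hence
$$\sigma_j=\max\{t\le n_1:U_t\le2^{j-1}/L\},\qquad\nu_j=\max\{t\le n_1:U_t\le2^{j+2}\}$$
are stopping times. If $t\in(\sigma_j,\nu_j]$, then $U_t/4\le2^j<2LU_t$. At most $\log_2(16L)\le2L$ windows contain $t$, so we take $A=2L$.

*Step 2: Supermartingales.* Consider both signs and the grid
$$w=2^{j-1}L^{-1}(1+1/L)^i,\qquad1\le i\le\lceil2L\rceil.$$
For each choice, form
$$\prod_{\sigma_j<s\le t}\exp\Bigl(\pm\frac{D_s}{w}-\frac{v_s}{2w(w-r_s/3)}\Bigr),$$
where a factor is read as zero if $r_s\ge3w$. As in Freedman (1975), Bernstein's moment generating function bound makes this a nonnegative supermartingale.

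Let $G_j$ be the event that one of these processes reaches $e^{L-2}$ by time $\nu_j$. There are at most $6L$ of them, so Ville's inequality allows $q=6Le^{2-L}$.

*Step 3: Failure implies $G_K$.* Suppose that $|f|>\rho_L(f)$ and $K=j$. Put
$$\tilde w=\frac{|f|-\sqrt{V^\star L/2}}{L}.$$
Then $|f|/2<L\tilde w\le|f|$ and $\tilde w-R^\star/3>\sqrt{V^\star/(2L)}$. The grid contains some $w\in[\tilde w,(1+1/L)\tilde w]$.

Let $t$ be the first time at which $|M_t|\ge|f|$. Since $R^\star\le3|f|/L\le|f|$, we have $|f|\le U_t\le2|f|$, and so $t\in(\sigma_j,\nu_j]$. With the sign of $M_t$, the logarithm of the supermartingale at time $t$ is at least
$$\frac{|f|-|M_{\sigma_j}|-\sqrt{V^\star L/2}}{w}\ge\frac{L}{1+1/L}-1\ge L-2.$$
Thus $G_j$ occurs.

*Step 4: Optimization.* Lemma A.2 bounds the failure probability by
$$6e^4Le^{-L}/u+4L^2\Lambda u.$$
Choose $u$ to make the two terms equal. Their sum is then at most $73\sqrt{L^3\Lambda e^{-L}}$. If the sum is at least one, there is nothing to prove. Otherwise both terms are below one, which forces $e^{-L}\le u\le1/e$, as the lemma requires. ∎

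### A.2 Proof of Proposition 2

We use three classical facts.

- Hoeffding's tail bound also holds for sampling without replacement (Hoeffding, 1963).
- For a standardized sum of $I$ independent copies of a fixed bounded, nondegenerate variable, the upper tail at $0\le z=o(I^{1/6})$ is $(1+o(1))(1-\Phi(z))$. This is Cramér's theorem (Feller, 1971, Section XVI.7).
- A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982).

All limits are as $k\to\infty$, uniformly in $n\ge2k$, and $C$ denotes an absolute constant. Put
$$L=L_k,\quad I=\lceil L^4\rceil,\quad T=\lceil Le^L\rceil,\quad b=\lceil\log^4k\rceil,\quad s=I^2,\quad\ell_0=\lfloor k^{1/10}\rfloor.$$

**Step 1: Construction.** Let $q_{j,i}=b^{(T-j+1)(I+1)-i}$ for $1\le j\le T$ and $0\le i\le I$. Set $q_{T+1,0}=1$ and $Q=q_{1,0}$. Then $\log Q=O(\log k/\log\log k)$.

Draw independent uniform phases $\psi_{j,i}\in[0,2\pi)$ and an independent uniform shift $\omega\in\{0,\dots,Q-1\}$. The *$j$-cells* are the consecutive integer intervals of length $q_{j,0}$, one of which starts at $\omega$. These partitions of $\mathbb Z$ are nested. Define
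$$W_j(x)=\sum_{i=1}^I\cos(2\pi x/q_{j,i}+\psi_{j,i}).$$
On a $(j+1)$-cell, $W_j$ varies by at most $4\pi/b\le1$.

Stage $j$ *succeeds at $x$* if $W_j\ge\sqrt{I(L+3)}$ somewhere on the $(j+1)$-cell of $x$. Let $\chi_j(x)$ indicate that no stage before $j$ succeeds at $x$. It is constant on $j$-cells. Set
$$\varphi=\sum_{j=1}^Ts^j\chi_jW_j.$$
Both $W_j$ and $\chi_jW_j$ sum to zero on consecutive intervals of length $q_{j,1}$ aligned with $\omega$. Hence $\varphi$ is $Q$-periodic with sum zero, and $\|\varphi\|_\infty\le2Is^T\le Q$.

**Step 2: A fair-coin model.** Fix integers $x_0,\dots,x_{\ell_0}$ that are *regular*, meaning
$$|x_\ell-x_0-\ell/2|\le\sqrt{\ell\log k}\qquad(1\le\ell\le\ell_0).$$
With $Y_\ell\sim\operatorname{Bin}(\ell,1/2)$, define for bounded $g$ and $1\le\ell\le\ell_0$
$$\partial g(\ell)=\tfrac12\,\mathbb E\bigl[g(x_\ell-Y_{\ell-1})-g(x_\ell-1-Y_{\ell-1})\bigr].$$
The model radius is the seminorm
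$$\varrho(g)=\sqrt{2L}\,\|\partial g\|_2+\tfrac{2L}3\|\partial g\|_\infty\le2L\|\partial g\|_2.$$

Suppose that $g$ vanishes within distance $\Delta$ of $x_0$ and sums to zero on consecutive intervals of length $q$. We claim that
$$\|\partial g\|_2^2\le C\|g\|_\infty^2\sqrt{\log k}\;q/\Delta.\tag{4}$$

First, exchangeability of the coins gives $\partial g(\ell)=\ell^{-1}\mathbb E[g(x_\ell-Y_\ell)(\ell-2Y_\ell)]$. The Cauchy–Schwarz and Chebyshev inequalities, with regularity, give
$$|\partial g(\ell)|^2\le\ell^{-1}\mathbb E\,g(x_\ell-Y_\ell)^2\le2\|g\|_\infty^2\log k/\Delta^2.$$

Second, $g$ has a discrete antiderivative bounded by $q\|g\|_\infty$. By unimodality, the first differences of the mass function of $Y_m$ have absolute sum at most $C/\sqrt{m+1}$. Splitting $Y_{\ell-1}$ into two independent halves bounds the absolute sum of its second differences by $C/\ell$. Summation by parts gives $|\partial g(\ell)|\le Cq\|g\|_\infty/\ell$.

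The inequality $\sum_{\ell\ge1}\min(\alpha,\beta/\ell)^2\le2\alpha\beta$ now proves (4).

**Step 3: One stage.** For $g(x)=\cos(\theta x+\psi)$, direct calculation gives
$$\partial g(\ell)=-\sin(\theta/2)\cos^{\ell-1}(\theta/2)\,\sin\bigl(\theta(x_\ell-\ell/2)+\psi\bigr).$$
Thus $\|\partial g\|_\infty\le\theta/2$. Moreover, $\|\partial g\|_2^2$ lies in $[0,1]$ and has mean at most $1/2$ over $\psi$. For two frequencies $0<\theta<\theta'<\pi$,
$$|\langle\partial g,\partial g'\rangle|\le\frac{\sin(\theta/2)\sin(\theta'/2)}{1-\cos(\theta'/2)}\le\frac{2\theta}{\theta'}.$$
The cross terms in $\|\partial W_j\|_2^2$ therefore total at most $2I^2/b$. The diagonal terms are independent. By Hoeffding's inequality, their sum exceeds $I/2+I/L$ with probability at most $e^{-2L^2}$.

It follows that three events hold with probability $1-o(1)$, uniformly over regular paths.

- We have $\varrho(W_j)\le\sqrt{I(L+2)}+o(1)$ for every $j$. This follows from the preceding bounds, since $Te^{-2L^2}\to0$.
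- For every $j\le T$, the $j$-cell of $x_0$ contains all integers within $q_{j,0}/\sqrt b$ of $x_0$. The random shift makes this fail with probability at most $2T/\sqrt b$.
- Some stage succeeds at $x_0$. Indeed, the $W_j(x_0)$ are independent, and each is a sum of $I$ independent centered variables of variance $1/2$. Apply Cramér's theorem at $z=\sqrt{2(L+3)}$. Each $W_j(x_0)$ reaches $\sqrt{I(L+3)}$ with probability at least $e^{-L}/(C\sqrt L)$, and $Te^{-L}/\sqrt L\to\infty$.

**Step 4: The first success dominates.** On these events, let $J$ be the first stage that succeeds at $x_0$. Write
$$\varphi-s^JW_J=\sum_{j<J}s^jW_j+\sum_{j\le J}s^j(\chi_j-1)W_j+\sum_{j>J}s^j\chi_jW_j.$$
In the first sum, $\|\partial W_j\|_2\le I$. Let $\eta=CI(\log k)^{-3/4}$. For $j\le J$, the function $(\chi_j-1)W_j$ vanishes on the $j$-cell of $x_0$, so (4) gives $\|\partial((\chi_j-1)W_j)\|_2\le\eta$. For $j>J$, the function $\chi_jW_j$ vanishes on the $(J+1)$-cell of $x_0$, so (4) gives
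$$\|\partial(\chi_jW_j)\|_2\le\eta\,b^{-(j-J-1)(I+1)/2}.$$
Summing the three geometric series,
$$\varrho(\varphi-s^JW_J)\le2Ls^J(2I/s+2\eta+2s\eta)=o(s^J).$$
Also $\varphi(x_0)=\sum_{j\le J}s^jW_j(x_0)$. Therefore
$$\varphi(x_0)-\varrho(\varphi)\ge s^J\Bigl(\sqrt{I(L+3)}-1-\sqrt{I(L+2)}-o(1)\Bigr)\ge3.\tag{5}$$

**Step 5: Complete randomization.** Now let $x_\ell$ count the red units among the last $k+\ell$ entries of $\Pi$, so that $x_0=a$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the path is regular and
$$|x_\ell-(k+\ell)/2|\le(k+\ell)^{2/3}\quad\text{for all }0\le\ell\le n_1.\tag{6}$$
By Fubini's theorem, we can fix the phases and shift so that (5) and (6) both hold with probability $1-o(1)$ over $\Pi$.

A hypergeometric variable $H$ is a sum of independent Bernoulli variables, so $|\mathbb Ee^{\mathrm i\theta H}|\le\exp(-(1-\cos\theta)\operatorname{Var}H)$. Expand $\varphi$ in its $Q-1$ nonconstant Fourier modes, whose coefficients are at most $Q$ in modulus. For every integer $j$, this gives
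$$|\mathbb E\varphi(j+H)|\le Q^2\exp(-8\operatorname{Var}H/Q^2).\tag{7}$$
Since $\operatorname{Var}a\ge k/9$ and $\Pr(a\le1)\le e^{-k/C}$, (2) and (7) give $|\mathbb Ef|\le1$.

At the step with $\ell$ treated units left, $M_t$ takes one of two values, according to the color revealed. Let $d_\ell$ be half of the difference between the blue value and the red value. Then $v_t\le d_\ell^2$ and $r_t\le2|d_\ell|$. On the event (6), consider three ranges.

- If $\ell\le\ell_0$, each later draw is red with conditional probability $1/2+O(k^{-1/3})$, and the final count is at least $2$. Coupling with fair coins gives $d_\ell=\partial\varphi(\ell)+O(Q\ell_0k^{-1/3})$.
- If $\ell_0<\ell\le k^3$, then after either color the final count is hypergeometric with variance at least $\ell_0/9$. It is below $2$ with probability at most $e^{-k/C}$. By (2) and (7), $d_\ell=O(k^{-3})$.
- If $\ell>k^3$, the two possible pools differ in the color of one unit. That unit is a control with probability at most $k/\ell$, so $|d_\ell|\le2Qk/\ell$.

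Extend $\partial\varphi$ by zero beyond $\ell_0$. The three bounds give $\|d-\partial\varphi\|_2=O(k^{-1/6})$, and hence $\rho_L(f)\le\varrho(\varphi)+o(1)$. Since $f=\varphi(x_0)+O(k^{-3})$, inequality (5) completes the proof. ∎

### A.3 Proof of Proposition 3

**Step 1: Construction.** Let $\mathcal U$ consist of the $2N$ red and blue units, and take $\varphi$ from Proposition 2 for this population. Let $H$ count the red units in a uniform $k$-subset of $\mathcal U$. Subtract from $\varphi$ its least squares projection on affine functions of $H$, obtaining $\tilde\varphi$ with
$$\mathbb E\tilde\varphi(H)=\mathbb E[H\tilde\varphi(H)]=0.\tag{8}$$
We have $\mathbb E[H\varphi(H)]=\frac k2\mathbb E\varphi(1+H')$, where $H'$ counts the red units in $k-1$ draws after one red unit is removed. Both $H$ and $H'$ have variance at least $k/9$. By (7), the projection is smaller than any power of $1/k$ on $\{0,\dots,k\}$, so (2) holds.

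Name the white units $w_1,\dots,w_k$. Let $u$ range over ordered $k$-tuples of distinct units of $\mathcal U$, and write $\tilde\varphi(u)$ for $\tilde\varphi$ evaluated at the number of red entries. For $\mathcal Z\subseteq[n]$, put
$$g_u(\mathcal Z)=\prod_{j=1}^k\bigl(\mathbb I\{u_j\in\mathcal Z\}-\mathbb I\{w_j\in\mathcal Z\}\bigr),\qquad f=\frac1{k!}\sum_u\tilde\varphi(u)\,g_u(\mathcal S_0).$$
If exactly $c$ controls are white, counting the nonzero terms gives
$$f=(-1)^c\binom kc^{-1}\sum_{\mathcal S_0\cap\,\mathcal U\,\subseteq\,\mathcal C\,\subseteq\,\mathcal U,\ |\mathcal C|=k}\tilde\varphi(\mathcal C).$$
Thus $f$ depends only on the color counts. It equals $\tilde\varphi(a)$ when $c=0$. By (8), it vanishes when $c\ge k-1$. This proves part 1.

**Step 2: The Stein term.** Any $(k-1)$-set $\mathcal A$ misses some pair $\{u_j,w_j\}$. In $\sum_{i\notin\mathcal A}g_u(\mathcal A\cup\{i\})$, only $i=u_j$ and $i=w_j$ can contribute, and their contributions cancel.

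Hence $f$ sums to zero over the $k$-sets containing any given $(k-1)$-set. It follows that $\mathbb Ef=0$. It also follows that the values of $f$ at the $kn_1$ neighbors of $\mathcal S_0$ sum to $-kf(\mathcal S_0)$. So $Pf=-f/n_1$, and $B^\star(f)=0$. This proves part 2.

**Step 3: The martingale.** Expanding the product shows that $\sum_{\mathcal C\subseteq\mathcal Z,\,|\mathcal C|=k}g_u(\mathcal C)=g_u(\mathcal Z)$. When the pool is $\mathcal Z$, of size $m$, the martingale therefore equals
$$M(\mathcal Z)=\frac{\sum_u\tilde\varphi(u)g_u(\mathcal Z)}{m(m-1)\cdots(m-k+1)}.$$

Fix $k$ and let $N\to\infty$. Constants below may depend on $k$. With probability at least $1-2/k$, the last $\lfloor n/k^2\rfloor$ entries of $\Pi$ contain no white unit, and the red and blue counts differ by at most $N^{2/3}$ in every pool. Work on this event. Call a step *early* if its pool has more than $n/k^2$ units.

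Consider an early pool, or any of its one-step successors, with $x$ red, $x'$ blue and $r$ white units. Expanding $g_u$ and counting tuples by color pattern gives $M(\mathcal Z)=\Psi_r(x/N,x'/N)+O(1/N)$, where
$$\Psi_r(\xi,\zeta)=\frac1{(\xi+\zeta)^k}\sum_{j=0}^r(-1)^j\binom rj\sum_{e\in\{0,1\}^k}\tilde\varphi(|e|)\prod_{i>j}\xi^{e_i}\zeta^{1-e_i}.$$
Here $|e|=\sum_ie_i$. These functions are $O(1)$-Lipschitz on $\{(\xi,\zeta)\in[0,1]^2:\xi+\zeta\ge k^{-2}\}$.

The laws of $H$ and $\operatorname{Bin}(k,1/2)$ differ by $O(1/N)$. So (8) gives $\sum_e\tilde\varphi(|e|)=O(1/N)$, and thus $\Psi_r(\xi,\xi)=O(1/N)$. Consequently $M(\mathcal Z)=O(N^{-1/3})$ on all these pools.

Revealing a red or blue unit changes $M$ by $O(1/N)$. Revealing a white unit has probability $O(1/N)$ and changes $M$ by $O(N^{-1/3})$. The early steps thus contribute $O(N^{-2/3})$ to $V^\star$ and have $r_t=O(N^{-1/3})$.

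At every other step the pool lies in $\mathcal U$. There $(v_t,r_t)$ agree with those of $\tilde\varphi(a)$ on the population $\mathcal U$, under the uniform order induced by $\Pi$. Hence
$$f=\tilde\varphi(a),\qquad\rho_{L_k}(f)\le\rho_{L_k}(\tilde\varphi(a))+O(N^{-1/3}).$$
Proposition 2 now gives part 3. Together with $\mathbb Ef=0$, this also shows that $f$ is nonconstant. ∎

## B DEFERRED PROOFS FROM SECTION 4

### B.1 Proof of Proposition 5

Let $z_0=\mathbf 1,z_1,\dots,z_{n-1}$ be an ordered basis of $\mathbb R^n$. Given a nonempty $\mathcal O$, *keep* $z_j$ if its restriction to $\mathcal O$ is outside the span of the earlier restrictions. The *greedy fit* is the unique combination of kept vectors that agrees with $y$ on $\mathcal O$.

**Lemma B.1.** *Let $X$ have columns $\epsilon^j(z_j-\bar z_j\mathbf 1)$ for $1\le j<n$. As $\epsilon\to0$, the intercept $\hat\mu(\mathcal O;y)$ converges to the average of the greedy fit over $[n]$.*

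*Proof.* Write the fitted vector on $[n]$ as $\sum_j\theta_jz_j$. Since $X$ is centered, its average is $\hat\mu$. The fit interpolates $y$ on $\mathcal O$, and among interpolants it minimizes $\sum_{j\ge1}\epsilon^{-2j}\theta_j^2$.

If $z_j$ is dropped, then on $\mathcal O$ it equals $\sum_i\alpha_{ij}z_i$, summed over kept indices $i<j$. Stationarity in this direction gives
$$\theta_j=\sum_{1\le i<j,\ i\text{ kept}}\epsilon^{2(j-i)}\alpha_{ij}\theta_i.$$
Thus $\|\theta_{\rm dropped}\|=O(\epsilon^2)\|\theta_{\rm kept}\|$. By the interpolation equations, $\theta_{\rm kept}$ differs from the greedy coefficients by $O(\|\theta_{\rm dropped}\|)$. So $\theta$ converges to the greedy coefficients. ∎

**Completing the Proof.** Let there be $n_r$ red and $n_w$ white units. Since $F(0,\cdot)=F(1,\cdot)=0$, taking mixed differences gives numbers $\kappa_{lj}$ with
$$F(a,c)=\sum_{1\le l<a}\ \sum_{0\le j\le c}\kappa_{lj}.$$
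For small $\gamma>0$, list the following vectors from top to bottom, with increasing index within each row. The table gives their entries at unit $i\in[n]$.

| Vector | $i$ red | $i$ white | $i$ blue |
|---|---|---|---|
| $\mathbf 1$ | $1$ | $1$ | $1$ |
| $e_m$, for $m$ blue | $0$ | $0$ | $\mathbb I\{i=m\}$ |
| $g_j$, for $1\le j\le n_w$ | $0$ | $(\gamma i)^j$ | $1$ |
| $h_l$, for $1\le l<n_r$ | $(\gamma^ni)^l$ | $-\sum_{j=1}^{n_w}\kappa_{lj}(\gamma i)^j$ | $\kappa_{l0}$ |

They form a basis, by block triangularity and the Vandermonde determinant. Set $y_i=\sum_{1\le l<n_r}(\gamma^ni)^l$ for red $i$, and $y_i=0$ otherwise.

Fix $\mathcal O$, with $a$ red and $c$ white units. If $a=0$, all observed outcomes vanish. The fit is then zero and $\bar y=O(\gamma)$, in agreement with $F(0,c)=0$.

If $a\ge1$, the same triangular structure shows that the kept vectors are $\mathbf 1$, the $e_m$ with $m\in\mathcal O$, $g_1,\dots,g_c$, and $h_1,\dots,h_{a-1}$. Let $\theta,\beta_j,\alpha_l$ be the greedy coefficients of $\mathbf 1,g_j,h_l$.

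At the $a$ observed red units,
$$\theta+\sum_{1\le l<a}(\alpha_l-1)(\gamma^ni)^l=O(\gamma^{na}).$$
Inverting the Vandermonde matrix gives $\theta=O(\gamma^n)$ and $\alpha_l=1+O(\gamma^n)$.

At the $c<n$ observed white units,
$$\sum_{j=1}^c\Bigl(\beta_j-\sum_{1\le l<a}\alpha_l\kappa_{lj}\Bigr)(\gamma i)^j=O(\gamma^{c+1}).$$
Hence $\beta_j=\sum_{1\le l<a}\kappa_{lj}+O(\gamma)$.

At an unobserved blue unit, the outcome is zero and the greedy fit is
$$\theta+\sum_{j=1}^c\beta_j+\sum_{1\le l<a}\alpha_l\kappa_{l0}=F(a,c)+O(\gamma).$$
At observed blue units the fit is exact. At red and white units, both the fit and the outcome are $O(\gamma)$. The average of the fit therefore equals $\bar y+\bar d(\mathcal O)F(a,c)/n+O(\gamma)$.

There are finitely many sets $\mathcal O$. Choose $\gamma$ small, and then choose $\epsilon$ small in Lemma B.1. ∎

### B.2 Proof of Theorem 6

For fixed $n$ and each value of $\Pi$, both $\rho_L(f)$ and $\mathbb Ef$ are continuous in the finite vector of values of $f$. So is $B^\star(f)$ at nonconstant $f$. Propositions 2 and 3 leave a strictly positive margin. It therefore suffices to approximate their functions, which we now call $f_0$, uniformly by OLS–RA errors. Rescaling the outcomes into $[-1,1]$ afterwards multiplies the error and all parts of the radius by the same factor.

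**(a)** Use the coloring of Proposition 2, with no white units, and take $f_0=\varphi(a)\mathbb I\{a\ge2\}$. This choice satisfies (2). When $a$ controls are red, there are $\lceil n/2\rceil-k+a\ge a$ blue units outside $\mathcal S_0$. Apply Proposition 5 with
$$F(a,0)=-\frac{n\varphi(a)}{\lceil n/2\rceil-k+a}\qquad(2\le a\le k),$$
and $F=0$ elsewhere. Set $y^{(0)}=y$ and $y^{(1)}=0$. Then $\hat\tau_{\rm OLS}-\tau=\bar y-\hat\mu(\mathcal S_0;y)$ is within $\eta$ of $f_0$.

**(b)** Take $f_0=f_0(a,c)$ from Proposition 3, with $N>2k$, and set $y^{(1)}=y^{(0)}=y$. Suppose that the controls comprise $a$ red, $c$ white and $d=k-a-c$ blue units. By Proposition 5, the error is within $2\eta$ of
$$\frac dn\,F(N-a,k-c)-\frac{N-d}{n}\,F(a,c).\tag{9}$$
Since $N-a>k\ge a$, the arguments of $F$ in (9) are all distinct as $(a,c)$ varies. We may therefore prescribe the values separately.

- If $a\ge2$, set $F(a,c)=-nf_0(a,c)/(N-d)$.
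- If $a\le1$ and $d\ge1$, set $F(N-a,k-c)=nf_0(a,c)/d$.

Set all other values to zero, so that $F(0,\cdot)=F(1,\cdot)=0$. In the two listed cases, (9) equals $f_0$. In the remaining case, $a\le1$ and $d=0$, so $c\ge k-1$ and both (9) and $f_0$ vanish. Taking $\eta$ sufficiently small completes the proof. ∎
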